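\documentclass[twocolumn]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\let\emptyset\varnothing
\def\R{\mathbb R}
\def\x{{\mathbf{x}}}
\def\I{{}^{s}\!I}
\def\hI{\widehat{{}^{s}\!I}_n}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
{\theoremstyle{definition}\newtheorem{remark}{Remark}}

\begin{document}
\title{Independence clustering (by merging)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A family of $N$ jointly stationary ergodic time series is to be divided
into as many mutually independent clusters as possible. Ryabko proved that,
when the number $k$ of clusters is known, this can be done consistently
with $N^{2k-2}$ calls to an estimator of dependence. A simpler,
self-contained proof is given here. The recursive search through candidate
clusterings is replaced by $N-k$ merges, and the analysis reduces to
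checking that no merge joins two different clusters. As a by-product, the
number of calls falls below $N^2$ for every $k$. The statement about the
original algorithm is also recovered.
\end{abstract}

\section{Introduction}
Suppose that several signals are recorded together, and one wants to know
which groups of them have nothing to do with each other. In
\cite{Ryabko17} this question is formalized as \emph{independence
clustering}.

{\em From a sample of the processes $\x_1,\dots,\x_N$, recover their finest
partition into mutually independent groups.}

Two things make the problem hard. First, dependence may be invisible in
small sets: in a group of fair bits conditioned to have an even sum, every
proper subgroup consists of independent bits. Second, if the processes are
only assumed jointly stationary and ergodic, then dependence can be
estimated but its absence cannot be tested \cite{Ryabko17,Yao26}. An
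algorithm thus cannot tell when a cluster it is building is complete.

The main theorem of \cite{Ryabko17} (Theorem~3 there) says that knowing the
number $k$ of clusters is nonetheless enough: an algorithm called CLINk is
asymptotically consistent and calls the estimator at most $N^{2k-2}$ times.
CLINk grows a set one element at a time. Not knowing when to stop, it keeps
every intermediate set as a candidate split, recurses on all the
candidates, and finally minimizes a $k$-variate measure of dependence over
the resulting tree.

Our observation is that one never has to recognize a complete cluster. It
suffices to find an \emph{incomplete} one. If there are more than $k$
blocks, each inside a cluster, then some block is incomplete, and the block
that depends most on its complement must be such a one. We enlarge this
block and repeat.

\smallskip\noindent{\bf The main results} are the following.
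\begin{itemize}
\item A proof of Ryabko's guarantee by a single loop invariant
(Theorem~\ref{th:main}). It needs no recursion, no candidate clusterings
and no final minimization, and only measures dependence between two sets.
The bound improves to $N^2-k^2$.
\item A short derivation, from the same lemmas, of the theorem in its
literal form, for CLINk itself (Theorem~\ref{th:clink}).
\end{itemize}
No result of \cite{Ryabko17} is assumed.

\smallskip\noindent{\bf Related work.}
Two ingredients are taken from \cite{Ryabko17} (see also \cite{Ryabko19}).
One is the sum-information, with properties (i) and (ii) of
Lemma~\ref{l:info}. The other is the rule of following the largest change
of the estimate along a chain of sets, used there in the function Split.
What is added here is the choice of the block to enlarge, which makes the
search unnecessary.

Merging until $k$ blocks remain is the usual scheme of linkage methods.
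Those judge a merge by the two blocks alone, and so fail on the parity
example above. Chan, Al-Bashabsheh and Zhou \cite{Chan17} give an
agglomerative method that does see joint dependence, by computing
minimum-norm bases of submodular functions. Another polynomial-time
approach is Queyranne's algorithm \cite{Queyranne98}, which finds a least
dependent split with $O(N^3)$ evaluations and is applied to clustering in
\cite{NJB05}. Our argument uses neither submodularity nor monotonicity.

\smallskip\noindent{\bf Organization.}
Section~\ref{s:pre} fixes the definitions. Section~\ref{s:st} contains the
proofs, and Section~\ref{s:ext} gives two variations and an open question.

\section{Set-up and preliminaries}\label{s:pre}
Let $S=\{\x_1,\dots,\x_N\}$, where $\x_i=(X^i_1,X^i_2,\dots)$ are
real-valued processes observed up to time $n$. They are assumed jointly
stationary and ergodic, and need not have densities. This assumption is
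used only through the ergodic theorem: for every Borel set
$E\subset(\R^N)^m$, the fraction of the $n-m+1$ observed windows of length
$m$ that fall in $E$ converges a.s.\ to the probability that the first
window does.

\begin{definition}[Clusters, consistency]
The \emph{ground truth} is the partition of $S$ into non-empty, mutually
independent sets $U_1,\dots,U_k$ that has no proper refinement with this
property. Its elements are the \emph{clusters}. An algorithm is
\emph{asymptotically consistent} if, with probability~1, it returns the
ground truth for all large enough~$n$.
\end{definition}

A \emph{fragment} of a cluster $U$ is a non-empty proper subset of $U$.
A fragment $A$ is never independent of $U\setminus A$, since otherwise
replacing $U$ by these two sets would give a mutually independent
refinement.

We write $h$ for Shannon entropy in bits, and use two textbook facts. For
finite-valued variables, $h(Y_1,\dots,Y_r)\le\sum_i h(Y_i)$, with equality
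exactly when they are mutually independent \cite{Cover06}. Mutually
independent algebras of events generate mutually independent
$\sigma$-algebras \cite[Section~4]{Billingsley95}.

\section{Stationary sampling}\label{s:st}
\subsection{Preliminaries: sum-information}
For each $m\ge1$ fix successively finer partitions
$B^{m,1},B^{m,2},\dots$ of $\R^m$ that generate its Borel
$\sigma$-algebra, where $B^{m,l}$ has $2^l$ cells. For $A\subset S$ let
$[A]^{m,l}$ be the tuple that lists, for each $\x_i\in A$, the cell of
$B^{m,l}$ containing $(X^i_1,\dots,X^i_m)$. Put $w_j:=1/(j(j+1))$.

\begin{definition}[Sum-information \cite{Ryabko17}]
For $A\subset S$ and disjoint $A_1,\dots,A_r\subset S$, let
\begin{gather}
H(A):=\sum_{m,l\ge1}\frac{w_mw_l}{ml}\,h\big([A]^{m,l}\big),\label{eq:H}\\
\I(A_1,\dots,A_r):=\sum_{i=1}^rH(A_i)-H\Big(\bigcup_{i=1}^rA_i\Big).\notag
\end{gather}
The estimator $\hI$ is given by the same formulas, with the law of
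$[A]^{m,l}$ replaced by its empirical law over the observed windows. Terms
with $m>n$ are set to~0.
\end{definition}

Since $[A]^{m,l}$ takes at most $2^{Nl}$ values, the $(m,l)$ term of
\eqref{eq:H}, true or empirical, lies in $[0,Nw_mw_l]$. So all the series
converge. Note also that $\I(A,\emptyset)=\hI(A,\emptyset)=0$.

\begin{lemma}\label{l:info}\leavevmode
\begin{itemize}
\item[(i)] With probability~1, $\hI\to\I$ for all arguments.
\item[(ii)] $\I(A_1,\dots,A_r)\ge0$, with equality if and only if
$A_1,\dots,A_r$ are mutually independent.
\item[(iii)] If $A$ lies in a cluster $U$ and $T\subset S\setminus A$, then
$\I(A,T)=\I(A,T\cap U)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Countably many frequencies are involved, so a.s.\ all of them converge.
By continuity of entropy, each empirical term of \eqref{eq:H} then tends to
the true one. The terms are dominated by the summable $Nw_mw_l$, so the
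sums converge too.

(ii) By the entropy inequality, $\I\ge0$, with equality if and only if
$[A_1]^{m,l},\dots,[A_r]^{m,l}$ are mutually independent for all $m,l$.
This holds if the $A_i$ are mutually independent. Conversely, an increasing
union of $\sigma$-algebras is an algebra, so independence passes to
increasing limits. Letting $l\to\infty$ gives independence of the first $m$
observations of the $A_i$, and letting $m\to\infty$ gives that of the
$A_i$.

(iii) The set $T\setminus U$ is independent of $U$. Deleting it from $T$
therefore lowers both $H(T)$ and $H(A\cup T)$ by $H(T\setminus U)$.
\end{proof}

In particular, for every fragment $A$ of a cluster $U$,
\begin{equation}\label{eq:pos}
\I(A,U\setminus A)>0 .
\end{equation}

\begin{remark}[\bf The partitions]
In \cite{Ryabko17} the cells are described as getting smaller with $l$; we
have made this precise by nesting the partitions. Nesting is used only in
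(ii). One may instead ask that the cell containing each point shrink to
that point, since independence is preserved under pointwise limits.
\end{remark}

\subsection{Clustering by merging}
Let $A,B_1,\dots,B_r$ be disjoint non-empty subsets of $S$. Reveal the
$B_j$ one at a time, and record how much each adds to the estimated
information about $A$:
\[
d_j:=\hI(A,T_j)-\hI(A,T_{j-1}),
\]
where $T_j:=B_1\cup\dots\cup B_j$ and $T_0:=\emptyset$. A set $B_j$ with
the largest $d_j$ is called a \emph{partner} of $A$.

A partner need not depend on $A$ by itself. If $A$ is one bit of a parity
group and the $B_j$ are singletons, then the information jumps when the
last bit of that group is revealed. What matters is that the partner comes
from the right cluster.

\begin{lemma}\label{l:partner}
With probability~1, for all large enough $n$, the following holds. Whenever
$A$ is a fragment of a cluster $U$ and $B_1,\dots,B_r$ cover
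$U\setminus A$, the largest $d_j$ is positive and every partner of $A$
intersects~$U$.
\end{lemma}
\begin{proof}
There are finitely many lists $A,B_1,\dots,B_r$, so it is enough to treat
one. By Lemma~\ref{l:info}(i),(iii) and \eqref{eq:pos},
\[
d_1+\dots+d_r=\hI(A,T_r)\to\I(A,U\setminus A)>0,
\]
so $\liminf_n\max_jd_j>0$. But if $B_j$ misses $U$, then
$T_j\cap U=T_{j-1}\cap U$, and $d_j\to0$ by the same lemma.
\end{proof}

The algorithm repeatedly takes the block that depends most on its
complement and merges it with a partner. Ties, and the order in which
blocks are listed, are resolved arbitrarily.

\begin{algorithm}[h]
\caption{Merge: clustering with $k$ known}
\begin{algorithmic}
\STATE If $k=1$, return $\{S\}$.
\STATE Start with the blocks $\{\x_1\},\dots,\{\x_N\}$.
\WHILE{there are more than $k$ blocks}
\STATE $A:=$ a block maximizing $\hI(A,S\setminus A)$
\STATE $B:=$ a partner of $A$ among all other blocks
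\STATE Replace $A$ and $B$ by $A\cup B$.
\ENDWHILE
\STATE Return the blocks.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
For jointly stationary ergodic processes with a known number $k$ of
clusters, Merge is asymptotically consistent. It calls the estimator at
most $\min\{N^2-k^2,\,N^{2k-2}\}$ times.
\end{theorem}
\begin{proof}
For $k=1$ the answer is correct and no call is made, so let $k\ge2$. By
Lemma~\ref{l:info} and \eqref{eq:pos}, $\hI(A,S\setminus A)$ tends a.s.\ to
$0$ if $A$ is a cluster, and to a positive limit if $A$ is a fragment. Take
$n$ so large that every fragment scores higher than every cluster, and that
the conclusion of Lemma~\ref{l:partner} holds.

We claim that \emph{every block always lies inside a cluster}. This is true
at the start. Suppose it is true when there are more than $k$ blocks. Some
cluster then contains two blocks, and these are fragments. Hence the
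selected block $A$ is a fragment, say of $U$. Its partner $B$ intersects
$U$ by Lemma~\ref{l:partner}, and so, being a block, lies inside $U$. Thus
$A\cup B\subset U$, proving the claim. At the end, $k$ blocks refine a
partition into $k$ clusters, so they are the clusters.

A round with $p$ blocks takes $p$ calls to find $A$ and $p-1$ to find $B$.
The total is $\sum_{p=k+1}^N(2p-1)=N^2-k^2\le N^{2k-2}$.
\end{proof}

\subsection{The original algorithm}
Theorem~\ref{th:main} already provides consistency within the budget of
\cite{Ryabko17}. For completeness, we deduce the same for CLINk, which in
our terms reads as follows.

The function Split$(V)$ starts with a singleton $C\subset V$. While
$C\ne V$, it records the split $(C,V\setminus C)$ and adds to $C$ a partner
among the singletons of $V\setminus C$, or an arbitrary one of them if no
$d_j$ is positive. (In \cite{Ryabko17} elements are deleted rather than
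revealed. This gives the same $d_j$ in reverse order, at two calls each.)
The \emph{children} of a partition are obtained by replacing one block $V$
by one of the splits that Split$(V)$ records. The \emph{candidates} are the
descendants of $\{S\}$ that have $k$ blocks. CLINk returns a candidate
minimizing~$\hI$.

\begin{theorem}[{\cite[Theorem~3]{Ryabko17}}]\label{th:clink}
Under the conditions of Theorem~\ref{th:main}, CLINk is asymptotically
consistent and calls the estimator at most $N^{2k-2}$ times.
\end{theorem}
\begin{proof}
Let $n$ be as in Lemma~\ref{l:partner}, and let $V$ be a union of two or
more clusters. In Split$(V)$, the set $C$ stays inside the cluster $U$ of
its first element until it equals $U$, so $(U,V\setminus U)$ is recorded.
Applying this $k-1$ times shows that the ground truth is a candidate. Its
sum-information is~0. Any other partition into $k$ blocks cuts some cluster
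into fragments, so its blocks are dependent and its sum-information is
positive. Consistency follows from Lemma~\ref{l:info}(i).

Split$(V)$ records $|V|-1$ splits with $|V|(|V|-1)$ calls. So a partition
has at most $N-1$ children, found with at most $N(N-1)$ calls. Evaluating a
candidate takes one call. By induction, a partition $j$ levels above the
candidates costs at most $N^{2j}$ calls together with its descendants,
because
\[
N(N-1)+(N-1)N^{2j}\le N^{2j+2}.
\]
Now take $j=k-1$.
\end{proof}

\section{Generalizations, future work}\label{s:ext}
\noindent{\bf Known distributions and i.i.d.\ sampling.}
If independence of two sets can be decided, then $k$ need not be known.
Select any block $A$ that depends on $S\setminus A$, and merge it with the
first $B_j$ for which $A$ depends on $T_j$. Stop when there is no such $A$.
For $A$ inside a cluster $U$, dependence on $T$ is equivalent to dependence
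on $T\cap U$. So $B_j$ intersects $U$ and the invariant is kept. On
stopping no block is a fragment, so the blocks are the clusters. This takes
at most $N^2-k^2+k\le N^2$ queries, against $2kN^2$ in
\cite[Theorem~1]{Ryabko17}.

For i.i.d.\ samples of two random vectors with an arbitrary joint law,
there is a test of independence that a.s.\ errs for only finitely many $n$
\cite{Gretton10}. Using it for the finitely many possible queries gives
\cite[Theorem~2]{Ryabko17} without its assumption on densities.

\smallskip\noindent{\bf Complexity.}
The proof of Lemma~\ref{l:partner} applies to every $B_j$ whose $d_j$ is at
least the average of $d_1,\dots,d_r$. Such a $j$ can be found by bisection,
as is done for separable functions in \cite{Sun18}. Indeed, the average of
$d_{a+1},\dots,d_b$ equals
\[
\big(\hI(A,T_b)-\hI(A,T_a)\big)/(b-a),
\]
so one call at the midpoint identifies a half whose average is no smaller.
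Moreover, after a merge only the new block needs a new value of
$\hI(A,S\setminus A)$. With these changes Merge stays asymptotically
consistent and makes at most
\[
N+(N-k)\big(1+\lceil\log_2N\rceil\big)
\]
calls. For the related problem of finding the components of a matroid from
exact independence queries, the order $N\log N$ is optimal \cite{Aprile26}.
A real-valued estimate may reveal more than a binary answer, and we leave
open whether $O(N)$ calls suffice here.

\begin{thebibliography}{99}
\bibitem{Aprile26} M.~Aprile and R.~Ronco. Matroid connectedness and
component decomposition: breaking the quadratic barrier.
arXiv:2611.23624, 2026.

\bibitem{Billingsley95} P.~Billingsley. \emph{Probability and Measure},
3rd edition. Wiley, 1995.

\bibitem{Chan17} C.~Chan, A.~Al-Bashabsheh, and Q.~Zhou. Agglomerative
info-clustering. arXiv:1701.04926, 2017.

\bibitem{Cover06} T.~M. Cover and J.~A. Thomas. \emph{Elements of
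Information Theory}, 2nd edition. Wiley, 2006.

\bibitem{Gretton10} A.~Gretton and L.~Gy\"orfi. Consistent nonparametric
tests of independence. \emph{Journal of Machine Learning Research},
11:1391--1423, 2010.

\bibitem{NJB05} M.~Narasimhan, N.~Jojic, and J.~Bilmes. Q-clustering. In
\emph{Advances in Neural Information Processing Systems 18}, pages
979--986, 2005.

\bibitem{Queyranne98} M.~Queyranne. Minimizing symmetric submodular
functions. \emph{Mathematical Programming}, 82:3--12, 1998.

\bibitem{Ryabko17} D.~Ryabko. Independence clustering (without a matrix).
In \emph{Advances in Neural Information Processing Systems 30}, pages
4013--4023, 2017. arXiv:1703.06700.

\bibitem{Ryabko19} D.~Ryabko. \emph{Asymptotic Nonparametric Statistical
Analysis of Stationary Time Series}. Springer, 2019.

\bibitem{Sun18} Y.~Sun, M.~Kirley, and S.~K. Halgamuge. A recursive
decomposition method for large scale continuous optimization. \emph{IEEE
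Transactions on Evolutionary Computation}, 22(5):647--661, 2018.

\bibitem{Yao26} S.~Yao. Independence is not always consistently testable.
arXiv:2608.07860, 2026.
\end{thebibliography}
\end{document}
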